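# A complexity dichotomy for symmetric cone linear complementarity problems that are monotone in an arbitrary inner product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial algorithms for the symmetric cone linear complementarity problem usually assume that the matrix is monotone in an associative inner product, although no inner product occurs in the problem itself. We determine which inner products can be used. A Euclidean Jordan algebra $V$ and a rational inner product $B$ on $V$ are fixed, and $B$-monotone problems on the products $V^N$ are considered. If $B$ is associative, approximate solutions are known to be computable in polynomial time, given a bound on a solution. For every other $B$, the problem is shown to be NP-hard, even under the interior-point condition. If the Cayley transform of the matrix has $B$-norm at most a fixed rational $\gamma\le 1$, there is a sharp threshold: the problem is polynomial for $\gamma\Lambda\le1$ and PPAD-hard for $\gamma\Lambda>1$, where $\Lambda$ is the Lipschitz constant of the Jordan absolute value in the $B$-norm. The same threshold decides whether the Nesterov-Todd step is always defined. As a consequence, semidefinite complementarity problems that satisfy the $P_*(\kappa)$ inequality for the eigenvalues of $u\circ Mu$ are NP-hard for every fixed $\kappa>0$.

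**Keywords:** Monotone linear complementarity problem, Euclidean Jordan algebra, Nesterov-Todd step, $P_*(\kappa)$-property, computational complexity.

**MSC(2010):** Primary: 90C33; Secondary: 90C51, 90C60.

## 1. Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and trace inner product $\langle x,s\rangle=Tr(x\circ s)$. With the blockwise product, $V^N$ is again such an algebra. We write $\mathcal K$ for the cone of squares of $V$ or of $V^N$. For a linear map $M$ on $V^N$ and $q\in V^N$, the symmetric cone linear complementarity problem asks for $(x,s)\in\mathcal K\times\mathcal K$ with

$$s=Mx+q,\qquad x\circ s=0. \tag{SCLCP}$$

A pair in $\mathcal K\times\mathcal K$ is an *$\epsilon$-solution* if $\|s-Mx-q\|_F\le\epsilon$ and $\langle x,s\rangle\le\epsilon$, where $\|x\|_F^2=\langle x,x\rangle$. The *interior-point condition* (IPC) holds if $s=Mx+q$ for some $x,s\in\operatorname{int}\mathcal K$.

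For unrestricted $M$, the problem is NP-hard already when $V=\mathbb R$ [5]. Kheirfam and Mahdavi-Amiri [15] gave a full Nesterov-Todd (NT) step infeasible interior-point method (IPM) under the hypothesis that $M$ is positive semidefinite in the inner product of the algebra. This inner product is at first any associative one, and later the trace form. Since (SCLCP) mentions no inner product, it is natural to ask: *for which inner products does positive semidefiniteness of $M$ make the problem tractable?*

Let $B$ be any inner product on $V$. It is *associative* if $B(x\circ y,z)=B(x,y\circ z)$ for all $x,y,z$. We extend $B$ to $V^N$ by summing over the blocks, and $\|\cdot\|$ denotes its norm and the induced norms of linear maps. For $0<\gamma\le1$, let $\mathcal M_\gamma$ be the class of linear maps on the spaces $V^N$ with

$$\|u-Mu\|\le\gamma\|u+Mu\|\quad\text{for all }u. \tag{1.1}$$

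For $\gamma=1$, this says that $M$ is *$B$-monotone*, that is, $B(u,Mu)\ge0$ for all $u$. The classes with $\gamma<1$ exhaust the strongly $B$-monotone maps. With $\|x\|_\infty$ denoting the largest modulus of an eigenvalue of $x$, the task addressed in [15] takes the following form.

**Problem SCLCP$(B,\gamma)$.** Given $N$ and rational data $M\in\mathcal M_\gamma$, $q$, $\rho>0$ and $\epsilon>0$, find an $\epsilon$-solution, or report correctly that no solution satisfies $\|x\|_\infty,\|s\|_\infty\le\rho$.

All complexity statements refer to the Turing model, under the following assumption.

**Assumption 1.** $V$, $B$ and $\gamma$ are fixed. The algebra $V$ is written in its standard coordinates (Subsection 2.1), and $\gamma$ and the Gram matrix of $B$ are rational.

For the nonnegative orthant, monotonicity can be relaxed considerably. Kojima et al. [16] proved that $P_*(\kappa)$ problems are polynomial for each fixed $\kappa$, and Ma, Végh and Vladu [18] recently improved the dependence on $\kappa$. Problems with a $P$-matrix lie in PPAD $\cap$ PLS (see [10]), so they are not PPAD-hard unless PPAD $\subseteq$ PLS. For symmetric cones, the Jordan algebraic treatment of monotone problems goes back to Faybusovich [9]. Luo and Xiu [17] obtained polynomial IPMs for the Cartesian $P_*(\kappa)$ class, but on a simple algebra this class contains only monotone maps. Gowda and Song [11] and Gowda, Sznajder and Tao [12] introduced $P$-properties based on the Jordan product, which guarantee existence but not uniqueness of solutions. Chua and Yi [4] gave a continuation method under another $P$-type condition. We are not aware of published work that classifies the inner products, or that determines the complexity of the direct analogue of the $P_*(\kappa)$ condition,

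$$(1+4\kappa)\sum_{\lambda_i>0}\lambda_i(u\circ Mu)+\sum_{\lambda_i<0}\lambda_i(u\circ Mu)\ge0\quad\text{for all }u. \tag{1.2}$$

On the orthant, (1.2) is the condition of [16]. For $\kappa=0$, it is the hypothesis of [15].

Here, we answer both questions. Let $|z|=(z^2)^{1/2}$ and define, on $V$,

$$\Lambda:=\sup_{z\ne z'}\frac{\||z|-|z'|\|}{\|z-z'\|},\qquad \Gamma:=\max_{z\ne0}\frac{\||z|\|}{\|z\|}. \tag{1.3}$$

We prove that SCLCP$(B,\gamma)$ is polynomial if $\gamma\Lambda\le1$ and PPAD-hard otherwise. It is PPAD-complete if $\gamma\Gamma<1<\gamma\Lambda$, and NP-hard if $\gamma\Gamma>1$ or $\gamma=1<\Lambda$. Moreover, $\Lambda=1$ exactly when $B$ is associative. Hence, unless P = NP, the associative inner products are the only ones for which monotonicity is enough. Applying this to the forms $\langle c,u\circ v\rangle$, we show that the class (1.2) is NP-hard for every $\kappa>0$ over products of any fixed nonpolyhedral symmetric cone.

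In Section 2, we study the constant $\Lambda$ and relate it to the $\mu$-centers and the NT-step. In Section 3, we give the algorithm and the reductions, and then state the main result.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebra

We recall some facts from [8]. Let $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$.

**Theorem 2.1.** (Theorems III.1.2 and IV.2.1 in [8]) *Every $x\in V$ has the form $\sum_{i=1}^r\lambda_if_i$ for some Jordan frame $f_1,\dots,f_r$. The frame determines a decomposition $V=\bigoplus_{i\le j}V_{ij}$ such that $L(x)$ and $P(x)$ act on $V_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively.*

Put $z_\pm=(|z|\pm z)/2$. The pairs $(x,s)\in\mathcal K\times\mathcal K$ with $x\circ s=0$ are precisely the pairs $(z_+,z_-)$.

The algebra $V$ is a direct sum of spin algebras and algebras of Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$ (Chapter V in [8]). By *standard coordinates* we mean the usual real coordinates of these models. In them, the product and the trace are rational, and the rational idempotents span $V$. Indeed, one may take $\frac12(1,\pm e_i)$ in a spin algebra. In a matrix algebra, one may take $E_{ii}$ and $\frac12(E_{ii}+E_{jj}+uE_{ij}+\bar uE_{ji})$, where $u$ runs through the standard units.

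By the Tarski-Seidenberg theorem, the statement "the $k$th coordinate of $|z|$ is at most $\alpha$" is a fixed Boolean combination of rational polynomial inequalities in $(z,\alpha)\in V\times\mathbb R$. Therefore, bisection in each block computes $|z|$, for rational $z\in V^N$, to any prescribed number of digits in polynomial time.

### 2.2. The absolute value equation

We use the classical passage from a complementarity problem to an absolute value equation (see, e.g., [19]). If $M\in\mathcal M_\gamma$ and $u+Mu=0$, then (1.1) gives $u=0$. So we may define

$$T:=(I-M)(I+M)^{-1},\qquad b:=-(I+T)q.$$

Then $\|T\|\le\gamma$ and $I+T=2(I+M)^{-1}$. Conversely, every pair $(T,b)$ with $\|T\|\le\gamma$ and $I+T$ invertible arises in this way from

$$M=2(I+T)^{-1}-I\in\mathcal M_\gamma,\qquad q=-(I+T)^{-1}b. \tag{2.1}$$

Since $(I+T)M=I-T$, all $x$ and $s$ satisfy

$$(I+T)(s-Mx-q)=T(x+s)+b-(x-s). \tag{2.2}$$

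Hence, the solutions of (SCLCP) are the pairs $(z_+,z_-)$ with

$$z=T|z|+b. \tag{2.3}$$

Also, the IPC holds if and only if some $a$ satisfies $a\pm(Ta+b)\in\operatorname{int}\mathcal K$. We call a solution of (2.3) a *root*, and we call $z$ a *$\delta$-root* if $\|z-T|z|-b\|\le\delta$.

**Lemma 2.2.** *Let $M\in\mathcal M_\gamma$, and let $C_B$ be a constant with $\|\cdot\|\le C_B\|\cdot\|_F$ on $V$.*

*(i) If $(x,s)$ is an $\epsilon$-solution and $\epsilon\le1$, then $x-s$ is a $4C_B\sqrt\epsilon$-root.*

*(ii) From rational $M$, $q$ and $\epsilon>0$, one can compute in polynomial time a rational $\delta>0$ such that every rational $\delta$-root yields an $\epsilon$-solution in polynomial time.*

*Proof.* (i) Let $z=x-s$ and $h=x-z_+=s-z_-$. Then

$$\|h\|_F^2=\langle x,s\rangle-\langle x,z_-\rangle-\langle z_+,s\rangle\le\epsilon .$$

As $x+s=|z|+2h$, the identity (2.2) gives $T|z|+b-z=(I+T)(s-Mx-q)-2Th$. The norm of this vector is at most $2C_B(\epsilon+\sqrt\epsilon)$.

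(ii) By (2.2), $z_--Mz_+-q=\frac12(I+M)(T|z|+b-z)$. Choose $\delta$ so that this vector has Frobenius norm at most $\epsilon/2$ for every $\delta$-root $z$. Then approximate $z_+$ and $z_-$ by rational vectors, and add a small multiple of $e$ to keep them in $\mathcal K$. Polynomially many digits suffice. $\square$

### 2.3. The Lipschitz constant of the absolute value

We have $1\le\Gamma\le\Lambda$. Both constants are unchanged when $V$ is replaced by $V^N$, because the absolute value acts blockwise.

The square root is smooth on $\operatorname{int}\mathcal K$, so the absolute value is smooth near each invertible $p$. Differentiating $|z|^2=z^2$ shows that its derivative there is

$$D(p)=L(|p|)^{-1}L(p).$$

Invertible elements are dense, and a segment with an invertible endpoint contains only finitely many noninvertible points. Integration along such segments gives

$$\Lambda=\sup\{\|D(p)\| : p\text{ invertible}\}. \tag{2.4}$$

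The first assertion of the next lemma is well known (see [1] for Hermitian matrices). The second is its converse.

**Lemma 2.3.** *If $B$ is associative, then $\Lambda=1$. Otherwise, there is a rational $p$ with $|p|=e$ and $\|D(p)\|>1$, and $1<\Lambda<\infty$.*

*Proof.* Let $B$ be associative. Then $B(z_+,z_-)=B(e,z_+\circ z_-)=0$. For $x\in\mathcal K$, the map $L(x)$ is $B$-self-adjoint with nonnegative eigenvalues, so $B(x,y^2)=B(L(x)y,y)\ge0$. Hence

$$\||z|-|z'|\|^2-\|z-z'\|^2=4B(z_+-z'_+,z_--z'_-)=-4B(z_+,z'_-)-4B(z'_+,z_-)\le0 .$$

Thus $\Lambda=1$. Since all norms on $V$ are equivalent, $\Lambda$ is finite for every $B$.

Now let $B$ be arbitrary, let $f$ be a rational idempotent, and put $p=2f-e$. Then $|p|=e$, and $D:=D(p)=2L(f)-I$ is diagonalizable with eigenvalues in $\{1,0,-1\}$. Suppose that $\|D\|\le1$, and let $D^*$ be the $B$-adjoint of $D$. If $Du=\pm u$, then

$$\|D^*u\mp u\|^2=\|D^*u\|^2-\|u\|^2\le0,$$

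so $D^*u=\pm u$. It follows that the three eigenspaces of $D$ are mutually $B$-orthogonal, and so $L(f)$ is $B$-self-adjoint. If this holds for all rational idempotents, then by linearity every $L(y)$ is $B$-self-adjoint. This means that $B$ is associative. $\square$

### 2.4. The $\mu$-centers and the NT-step

For $\mu>0$, a *$\mu$-center* is a pair $x,s\in\operatorname{int}\mathcal K$ with $s=Mx+q$ and $x\circ s=\mu e$. The last equation means $s=\mu x^{-1}$. The scaling point of $x,s\in\operatorname{int}\mathcal K$ is the unique $w\in\operatorname{int}\mathcal K$ with $x=P(w)s$. Both the feasibility step and the centering step of [15] solve a linear system whose homogeneous part is equivalent to

$$\Delta s=M\Delta x,\qquad \Delta x+P(w)\Delta s=0. \tag{2.5}$$

We put

$$H(z):=(z^2+e)^{1/2},\qquad D_w:=(P(w)+I)^{-1}(P(w)-I).$$

To estimate these maps, we write $H$ as an average of shifted absolute values, as is done in the smoothing method of Chen and Mangasarian [2].

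**Lemma 2.4.** *One has $\|H(z)-H(z')\|<\Lambda\|z-z'\|$ for $z\ne z'$, and $\|D_w\|<\Lambda$ for $w\in\operatorname{int}\mathcal K$. In neither inequality can $\Lambda$ be replaced by a smaller constant.*

*Proof.* Let $\pi(\alpha)=\frac12(1+\alpha^2)^{-3/2}$. The even functions $\sqrt{1+t^2}$ and $\int|t-\alpha|\pi(\alpha)\,d\alpha$ have the same second derivative and the same value at $0$, so they are equal. By the spectral decomposition,

$$H(z)=\int_{\mathbb R}|z-\alpha e|\,\pi(\alpha)\,d\alpha .$$

Let $\|z\|_\infty,\|z'\|_\infty\le R$. Then $|z-\alpha e|-|z'-\alpha e|$ equals $z'-z$ for $\alpha>R$ and $z-z'$ for $\alpha<-R$. The two tails cancel, and we obtain

$$\|H(z)-H(z')\|\le\frac{R}{\sqrt{1+R^2}}\,\Lambda\|z-z'\|.$$

This proves the first inequality, and also $\|H'(z)\|<\Lambda$. Since $H(tz)/t\to|z|$ as $t\to\infty$, the Lipschitz constant $\sup_z\|H'(z)\|$ of $H$ equals $\Lambda$.

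Finally, $w\mapsto z=(w-w^{-1})/2$ is a bijection from $\operatorname{int}\mathcal K$ onto the whole algebra, and $H(z)=(w+w^{-1})/2$. Let $w_i$ be the eigenvalues of $w$. By Theorem 2.1, $H'(z)=L(H(z))^{-1}L(z)$ acts on $V_{ij}$ as multiplication by

$$\frac{w_i-w_i^{-1}+w_j-w_j^{-1}}{w_i+w_i^{-1}+w_j+w_j^{-1}}=\frac{w_iw_j-1}{w_iw_j+1}.$$

Hence $H'(z)=D_w$, and the lemma follows. $\square$

**Theorem 2.5.** *For any inner product $B$ and any $\gamma\in(0,1]$, the following are equivalent.*

*(i) $\gamma\Lambda\le1$.*

*(ii) For all $M\in\mathcal M_\gamma$ and $w\in\operatorname{int}\mathcal K$, the system (2.5) has only the zero solution.*

*(iii) For all $M\in\mathcal M_\gamma$, $q$ and $\mu>0$, there is at most one $\mu$-center.*

*Proof.* The second equation of (2.5) is equivalent to $\Delta x+\Delta s=D_w(\Delta x-\Delta s)$.

Assume (i). If (2.5) holds and $\Delta x\ne\Delta s$, then (1.1) and Lemma 2.4 give

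$$\|\Delta x-\Delta s\|\le\gamma\|\Delta x+\Delta s\|<\|\Delta x-\Delta s\|,$$

which is impossible. So $\Delta x=\Delta s$, and then $\Delta x+\Delta s=0$. This proves (ii). A $\mu$-center satisfies $x+s=2\sqrt\mu\,H\big((x-s)/(2\sqrt\mu)\big)$. The same argument, applied to the difference of two $\mu$-centers, proves (iii).

Now let $\gamma\Lambda>1$. If $\|d\|<\gamma\|a\|$, then $T=d\,B(a,\cdot)/\|a\|^2$ has norm less than $\gamma$ and maps $a$ to $d$. The corresponding $M\in\mathcal M_\gamma$ maps $a+d$ to $a-d$.

By Lemma 2.4, we may take $a=D_wd$ for suitable $w$ and $d$. Then $(a+d,a-d)$ is a nonzero solution of (2.5), so (ii) fails. We may also take $d=z-z'$ and $a=H(z)-H(z')$ for suitable $z\ne z'$. Then $(H(z)+z,H(z)-z)$ and $(H(z')+z',H(z')-z')$ are distinct $1$-centers for the same $q$, so (iii) fails. $\square$

## 3. Tractable and intractable classes

Theorem 2.5 shows where the NT-step ceases to be defined. We now show that the problem itself becomes hard at the same point.

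### 3.1. Upper bounds

Ellipsoid methods for fixed points of nonexpansive maps are known [14]. We include the short argument, since the absolute value can only be evaluated approximately.

**Lemma 3.1.** *If $\gamma\Lambda\le1$, then SCLCP$(B,\gamma)$ is solvable in polynomial time.*

*Proof.* The map $z\mapsto T|z|+b$ is nonexpansive, so the roots form a closed convex set. Put $G(z)=z-T|z|-b$. For a root $z^*$, we have $\|z-z^*-G(z)\|\le\|z-z^*\|$, that is,

$$B(G(z),z-z^*)\ge\tfrac12\|G(z)\|^2. \tag{3.1}$$

Choose a rational $\delta\le1$ such that Lemma 2.2(ii) applies to $3\delta$-roots. Choose a rational $R$ that bounds $\|x-s\|$ whenever $\|x\|_\infty,\|s\|_\infty\le\rho$. Let $\mathcal C$ be the convex set of points within distance $\delta/4$ of a root of norm at most $R$.

Consider a rational point $z$. If $\|z\|>R+1$, then $B(z,\cdot)$ separates $z$ from $\mathcal C$. Otherwise, compute a rational $g$ with $\|g-G(z)\|\le\delta^2/(9(R+1))$. If $\|g\|\le2\delta$, then $z$ is a $3\delta$-root and we stop. If not, then $\|G(z)\|\ge\delta$, and (3.1) gives, for every $y\in\mathcal C$,

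$$B(g,z-y)\ge\tfrac12\|G(z)\|^2-\tfrac\delta4\|G(z)\|-\tfrac29\delta^2\ge\tfrac14\delta^2-\tfrac29\delta^2>0 .$$

So $B(g,\cdot)$ separates $z$ from $\mathcal C$.

Run the central-cut ellipsoid method (Theorem 3.2.1 in [13]) with these cuts. In polynomial time, either we stop at a $3\delta$-root, or the method encloses $\mathcal C$ in an ellipsoid of smaller volume than a ball of radius $\delta/4$. In the latter case $\mathcal C$ is empty, and no solution obeys the bound $\rho$. $\square$

**Lemma 3.2.** *If $\gamma\Gamma<1$, then every instance with $M\in\mathcal M_\gamma$ has a solution, and finding an $\epsilon$-solution is in PPAD.*

*Proof.* For $R\ge\|b\|/(1-\gamma\Gamma)$, the map $\Phi(z)=T|z|+b$ sends the ball $\|z\|\le R$ into itself. Brouwer's theorem gives a root.

Let $\mathrm{pr}$ be the $B$-projection onto this ball. Then $z\mapsto\Phi(\mathrm{pr}\,z)$ is a $\Lambda$-Lipschitz self-map of any cube containing the ball, and it can be evaluated to any precision in polynomial time. For such maps, finding $z$ with $\|z-\Phi(\mathrm{pr}\,z)\|\le\delta/2$ is in PPAD [7, 20]; the underlying Sperner argument needs only approximate values at grid points. Since $\mathrm{pr}$ is nonexpansive and fixes $\Phi(\mathrm{pr}\,z)$, the point $\mathrm{pr}\,z$ is a $\delta/2$-root. We round it to a rational $\delta$-root and apply Lemma 2.2(ii). $\square$

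### 3.2. An amplifier

The bound $\|T\|\le\gamma$ permits arbitrary sparse connections between blocks, provided that they are weak. We compensate for the resulting attenuation by passing each value repeatedly through a point at which the absolute value expands.

Assume that $\gamma\Lambda>1$, and fix $\gamma_0$ with $1/\Lambda<\gamma_0<\gamma$. By (2.4), there are an invertible $p\in V$, a vector $d\in V$ and a linear functional $\ell$ on $V$ such that

$$\|d\|\,\|\ell\|<\gamma_0,\qquad k:=\ell(D(p)d)>1. \tag{3.2}$$

These conditions are open, so we take $p$, $d$ and $\ell$ rational.

**Lemma 3.3.** *Let $\eta,\xi\in(0,1)$. There are an integer $m\ge1$ and rationals $t$, $\sigma$ and $\eta'\in(0,\eta]$ such that the functions*

$$h(y):=\ell(|tp+yd|)-\sigma,\qquad A(y):=\eta'h^m(\eta y),$$

*where $h^m$ is the $m$th iterate of $h$, satisfy $|A(y)-y|\le\xi/2$ on $[0,1]$.*

*Proof.* Choose $m$ with $k^m>\eta^{-2}$, and then a rational $\eta'\in(0,\eta]$ with $|\eta'\eta k^m-1|\le\xi/4$. For each positive integer $t$, take a rational $\sigma$ within $1/t$ of $t\ell(|p|)$. As $t\to\infty$,

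$$h(y)=t\big(\ell(|p+yd/t|)-\ell(|p|)\big)+O(1/t)\longrightarrow ky,$$

uniformly on bounded intervals. Hence $A(y)\to\eta'\eta k^my$ uniformly on $[0,1]$, and any sufficiently large $t$ will do. $\square$

### 3.3. Simulation of clipped systems

Let

$$\chi(y):=\min\{1,\max\{0,y\}\}=\tfrac12(1+|y|-|y-1|).$$

A *clipped system* consists of affine functions $g_1,\dots,g_n$ on $\mathbb R^n$ whose coefficients are integers of modulus at most $4$. We require that each $g_i$ involve at most three variables, and that each variable occur in at most six of the $g_i$. The linear part of $(g_1,\dots,g_n)$ then has squared spectral norm at most $12\cdot24=288$. We call $y\in\mathbb R^n$ *$\xi$-consistent* if $|y_i-\chi(g_i(y))|\le\xi$ for all $i$. Such systems are a variant of the generalized circuits of [3].

**Lemma 3.4.** *Let $\gamma\Lambda>1$, $C_0\ge0$ and $0<\xi\le1/20$. There are constants $\delta,\rho_0>0$ and a continuous function $A$ with $|A(y)-y|\le\xi/2$ on $[0,1]$ for which the following holds. From any clipped system, one can construct in polynomial time an integer $N=O(n)$, a rational affine map $\Psi(a)=Ta+b$ on $V^N$ and a rational affine map $Y:V^N\to\mathbb R^n$ with these properties.*

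*(i) $\|Ta\|^2+C_0\sum_i(Y_i(a)-Y_i(0))^2\le\gamma_0^2\|a\|^2$ for all $a$.*

*(ii) If $z$ is a $\delta$-root, then $Y(|z|)$ is $\xi$-consistent.*

*(iii) If $y_i=A(\chi(g_i(y)))$ for all $i$, then there is a root $z$ with $Y(|z|)=y$ and $\|z\|_\infty\le\rho_0$.*

*(iv) Some $a$ satisfies $a\pm\Psi(a)\in\operatorname{int}\mathcal K$ and $|Y_i(a)-1|\le\xi$ for all $i$.*

*Proof.* Choose a rational $\eta\in(0,1)$ with

$$\eta\,\|Tr\|\,\|d\|\le\gamma_0,\qquad (576\|e\|^2+C_0)\,\eta^2\|\ell\|^2\le\gamma_0^2. \tag{3.3}$$

Then take $m,t,\sigma,\eta',h$ and $A$ from Lemma 3.3. None of these depends on the clipped system. Let $N=n(m+2)$, and denote the blocks of $a\in V^N$ by $a_i',a_i'',a_{i,1},\dots,a_{i,m}$, for $1\le i\le n$. Define

$$\begin{aligned}
Y_i(a)&=\eta'\big(\ell(a_{i,m})-\sigma\big),\\
\Psi(a)_i'&=g_i(Y(a))\,e,\qquad \Psi(a)_i''=\big(g_i(Y(a))-1\big)e,\\
\Psi(a)_{i,1}&=tp+\frac\eta2\Big(1+\frac1rTr(a_i'-a_i'')\Big)d,\\
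\Psi(a)_{i,j+1}&=tp+\big(\ell(a_{i,j})-\sigma\big)d,\qquad 1\le j<m .
\end{aligned} \tag{3.4}$$

(i) Let layer $0$ consist of all primed and doubly primed blocks, and let layer $j\ge1$ consist of the blocks $a_{i,j}$. The layers are mutually $B$-orthogonal, and $T$ maps each layer into the next, cyclically. So it suffices to check (i) for $a$ supported in one layer. For layer $0$, it follows from the first inequality in (3.3). For layers $1,\dots,m-1$, it follows from (3.2). For layer $m$, the left-hand side is at most $(2\cdot288\|e\|^2+C_0)\eta^2\|\ell\|^2\|a\|^2$, and the second inequality in (3.3) applies.

(ii) For $y\in\mathbb R^n$, define $Z(y)\in V^N$ by

$$Z(y)_i'=g_i(y)e,\qquad Z(y)_i''=(g_i(y)-1)e,\qquad Z(y)_{i,j}=tp+h^{j-1}\big(\eta\chi(g_i(y))\big)d .$$

By (3.4), $Z(y)$ and $\Psi(|Z(y)|)$ agree in layers $1,\dots,m$, and

$$Y_i(|Z(y)|)=A(\chi(g_i(y))). \tag{3.5}$$

Let $z$ be a $\delta$-root and put $y=Y(|z|)$. Then $z_i'$ and $z_i''$ are within $\delta$ of $Z(y)_i'$ and $Z(y)_i''$. Each later block with index $i$ is within $\delta$ of a fixed, globally Lipschitz function of the blocks with index $i$ in the preceding layer. By induction on $j$, we get $\|z_{i,j}-Z(y)_{i,j}\|\le C_j\delta$, with constants $C_j$ independent of $i$, of $z$ and of the clipped system. Thus, by (3.5),

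$$|y_i-A(\chi(g_i(y)))|\le\|\ell\|\Lambda C_m\delta .$$

We choose $\delta$ so that the right-hand side is at most $\xi/2$.

(iii) Here (3.5) gives $Y(|Z(y)|)=y$, so $Z(y)$ is a root. We have $|y_i|\le2$, and hence $|g_i(y)|\le28$. Therefore, all blocks of $Z(y)$ lie in a fixed bounded set.

(iv) Put $a_i'=31e$ and $a_i''=30e$, so that $\Psi(a)_{i,1}=tp+\eta d$. For $\theta>0$, define successively $a_{i,j}=|\Psi(a)_{i,j}|+\theta e$, for $j=1,\dots,m$. The cone condition then holds in layers $1,\dots,m$. As $\theta\to0$, we have $Y_i(a)\to A(1)$, so $|Y_i(a)-1|\le\xi$ for small $\theta$. Then $|g_i(Y(a))|\le28$, which gives the cone condition in layer $0$. $\square$

We apply this lemma to the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [6]. An instance consists of nodes and gates, each node being the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to each node so that the following rules hold.

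- COPY: an input in $\{0,1\}$ is reproduced at the output.
- NOR: the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- PURIFY: at least one of the two outputs is in $\{0,1\}$, and an input in $\{0,1\}$ is reproduced at both outputs.

**Theorem 3.5.** (Corollary 2.3 in [6]) *Pure-Circuit with these gates is PPAD-complete, even if every node is the input of exactly one gate.*

**Lemma 3.6.** *If $\gamma\Lambda>1$, there are constants $\epsilon,\rho>0$ for which finding an $\epsilon$-solution is PPAD-hard on instances with $M\in\mathcal M_\gamma$ that satisfy the IPC and have a solution with $\|x\|_\infty,\|s\|_\infty\le\rho$.*

*Proof.* Given an instance as in Theorem 3.5, take one variable for each node. Assign to the output nodes the following functions:

- $4y_u-2$ for a COPY gate with input $u$;
- $2-4y_u-4y_v$ for a NOR gate with inputs $u,v$;
- $4y_u-1$ and $4y_u-2$ for a PURIFY gate with input $u$.

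This is a clipped system. Let $\xi=1/20$ and let $y$ be $\xi$-consistent, so that all $y_u\ge-\xi$. Give the node $u$ the value $0$ if $y_u\le\xi$, the value $1$ if $y_u\ge1-\xi$, and $\bot$ otherwise.

The functions $4y_u-1$ and $4y_u-2$ are negative if $u$ has value $0$, and exceed $1$ if it has value $1$. Moreover, $4y_u-1\ge1$ if $y_u\ge1/2$, and $4y_u-2\le0$ otherwise. So the COPY and PURIFY rules hold. The NOR function is at least $1.6$ if both inputs are $0$, and at most $-1.6$ if one input is $1$. Hence the assignment solves the circuit.

Apply Lemma 3.4 with $C_0=0$. Since $\|T\|\le\gamma_0<1$, the formulas (2.1) define an instance with $M\in\mathcal M_\gamma$. It satisfies the IPC by (iv). The map $y\mapsto(A(\chi(g_i(y))))_i$ has a fixed point in $[-1,2]^n$ by Brouwer's theorem, so (iii) gives a solution bounded by $\rho_0$. If $\epsilon\le1$ and $4C_B\sqrt\epsilon\le\delta$, then Lemma 2.2(i) and property (ii) turn every $\epsilon$-solution into a $\xi$-consistent $y$. The comparisons that define the assignment can be made exactly, as in Subsection 2.1. $\square$

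### 3.4. A test block

The instances constructed so far are always solvable. For NP-hardness, we need a block that has a solution when its input is near $1$, and has not even an approximate solution when its input is near $0$.

**Lemma 3.7.** *Suppose that $\gamma\Gamma>1$ or $\gamma=1<\Lambda$. There are a rational linear map $S$ on $V$ with $I+S$ invertible, rational $d_0,b_0\in V$, and constants $C_0,\rho_1>0$ and $\xi\in(0,1/20]$ with these properties.*

*(i) $\|Sa+yd_0\|^2\le\gamma^2\|a\|^2+C_0y^2$ for all $a\in V$ and $y\in\mathbb R$.*

*(ii) If $|y|\le\xi$, then $\|z-S|z|-yd_0-b_0\|>\xi$ for all $z\in V$.*

*(iii) If $|y-1|\le\xi$, then $z=S|z|+yd_0+b_0$ has a solution with $\|z\|_\infty\le\rho_1$, and some $a$ satisfies $a\pm(Sa+yd_0+b_0)\in\operatorname{int}\mathcal K$.*

*Proof.* We first find rational $p_0,d_0\in V$, a rational functional $\phi$ and a number $\hat\tau$ such that $S:=p_0\,\phi(\cdot)$ satisfies (i), $I+S$ is invertible, and

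$$\phi(|p_0|)\ge1,\qquad \phi(|\hat\tau p_0+d_0|)<\hat\tau. \tag{3.6}$$

*Case 1: $\gamma\Gamma>1$.* By the definition of $\Gamma$, there are $p_0$ and $\phi$ with $\|p_0\|\,\|\phi\|<\gamma$ and $\phi(|p_0|)>1$, and they may be taken rational. Put $\hat\tau=1$ and $d_0=-p_0$. Then (3.6) holds. Since $\|S\|<\gamma\le1$, the map $I+S$ is invertible and (i) holds for large $C_0$.

*Case 2: $\gamma=\Gamma=1<\Lambda$.* We claim that there are $p_0\notin-\mathcal K$ and $\hat z$ such that $p_0$ and $|p_0|$ are rational and

$$\||p_0|\|=\|p_0\|,\qquad B(|p_0|,|\hat z|)<B(p_0,\hat z). \tag{3.7}$$

Suppose first that $\||\hat z|\|<\|\hat z\|$ for some $\hat z$, that is, $B(\hat z_+,\hat z_-)<0$. Take a rational $p_0\in\operatorname{int}\mathcal K$ close to $\hat z_+$. Then $|p_0|=p_0$ and $B(p_0,|\hat z|-\hat z)=2B(p_0,\hat z_-)<0$.

Otherwise, the absolute value preserves the norm. Let $p_0$ be the element provided by Lemma 2.3. Since $|p_0|=e$ and $\|D(p_0)\|>1$, we have $p_0\notin-\mathcal K$, and some $\hat z$ near $p_0$ satisfies $\||\hat z|-|p_0|\|>\|\hat z-p_0\|$. Expanding the squares gives (3.7). This proves the claim.

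By continuity, we may take $\hat z$ rational. Put

$$\phi=\frac{B(|p_0|,\cdot)}{\|p_0\|^2},\qquad \hat\tau=\frac{B(p_0,\hat z)}{\|p_0\|^2},\qquad d_0=\hat z-\hat\tau p_0 .$$

Then (3.6) follows from (3.7). We have $\|S\|=1$ and $B(p_0,d_0)=0$, so (i) holds for $C_0\ge\|d_0\|^2$. The only possible nonzero eigenvalue of $S$ is $\phi(p_0)$. By the Cauchy-Schwarz inequality, $\phi(p_0)=-1$ would force $|p_0|=-p_0$. Hence $I+S$ is invertible.

In both cases, choose a rational $\beta$ with $0<\beta<\hat\tau-\phi(|\hat\tau p_0+d_0|)$, and put $b_0=\beta p_0$. The first inequality in (3.6) gives, for all $z$ and $\tau$,

$$\phi(|z|)\ge|\tau|-\Lambda\|\phi\|\,\|z-\tau p_0\|. \tag{3.8}$$

Given $z$, take $\tau=\phi(|z|)+\beta$. Then $\tau p_0=S|z|+b_0$, and (3.8) yields

$$\|z-S|z|-b_0\|\ge\frac{\beta}{\Lambda\|\phi\|}.$$

This proves (ii) for all sufficiently small $\xi$.

For (iii), let $F(\tau,y)=\phi(|\tau p_0+yd_0|)+\beta-\tau$. Since $F(\hat\tau,1)<0$, we may decrease $\xi$ so that $F(\hat\tau,y)<0$ whenever $|y-1|\le\xi$. For these $y$ and for $\tau_0=-\Lambda\|\phi\|\,\|d_0\|$, the bound (3.8) gives $F(\tau_0,y)\ge\beta>0$. Hence $F(\tau,y)=0$ for some $\tau$ between $\tau_0$ and $\hat\tau$. Then $\tau p_0+yd_0$ is a solution, and it lies in a fixed bounded set.

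Finally, take $v\in\operatorname{int}\mathcal K$ so close to $|p_0|$ that $\phi(v)>0$, and put

$$z=\hat\tau p_0+yd_0,\qquad a=|z|-\frac{F(\hat\tau,y)}{\phi(v)}\,v .$$

Then $\phi(a)+\beta=\hat\tau$, so $Sa+yd_0+b_0=z$. Also $a\pm z\in\operatorname{int}\mathcal K$, as required. $\square$

**Lemma 3.8.** *Suppose that $\gamma\Gamma>1$ or $\gamma=1<\Lambda$. There are constants $\epsilon,\rho>0$ for which the following is NP-hard. Among instances with $M\in\mathcal M_\gamma$ that satisfy the IPC, distinguish those having a solution with $\|x\|_\infty,\|s\|_\infty\le\rho$ from those having no $\epsilon$-solution.*

*Proof.* We reduce from 3-SAT with at most four occurrences of each variable, which is NP-complete [21]. Form a clipped system with variables $y_X$ and $y_{\neg X}$ for each Boolean variable $X$, and $y_C$ for each clause $C$, by setting

$$g_X=4y_X-2,\qquad g_{\neg X}=2-4y_X,\qquad g_C=4\sum_{l\in C}y_l-2 .$$

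The hypothesis implies $\gamma\Lambda>1$. So we may apply Lemma 3.4 with the constants $C_0$ and $\xi$ of Lemma 3.7, and we may assume that $\delta\le\xi$. Add one block $a_C$ for each clause, and extend $\Psi$ to an affine map $\tilde\Psi$ with the new components

$$Sa_C+Y_C(a)d_0+b_0 .$$

Let $\tilde T$ be its linear part. Parts (i) of the two lemmas give $\|\tilde T\|\le\gamma$. The map $I+\tilde T$ is block triangular, with invertible diagonal blocks $I+T$ and $I+S$. Thus (2.1) produces, in polynomial time, an instance with $M\in\mathcal M_\gamma$. It satisfies the IPC by Lemma 3.4(iv) and Lemma 3.7(iii).

Suppose that the formula has a satisfying assignment. Put $y_l=A(1)$ for true literals, $y_l=A(0)$ for false literals, and $y_C=A(1)$ for all clauses. Then $g_l(y)>1$ for true literals and $g_l(y)<0$ for false ones. Also $g_C(y)\ge4(1-3\xi)-2>1$. Hence Lemma 3.4(iii) applies, and Lemma 3.7(iii) extends the resulting root to the new blocks. We obtain a solution bounded by $\rho=\max\{\rho_0,\rho_1\}$.

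Conversely, let $\epsilon\le1$ satisfy $4C_B\sqrt\epsilon\le\delta$, and suppose that an $\epsilon$-solution exists. By Lemma 2.2(i), the extended equation has a $\delta$-root. Its old blocks form a $\delta$-root $z$ for $\Psi$, so $y=Y(|z|)$ is $\xi$-consistent. Declare $X$ true if and only if $y_X>1/2$. Every false literal $l$ then has $g_l(y)\le0$, and so $y_l\le\xi$. If a clause $C$ were not satisfied, we would have $g_C(y)\le12\xi-2<0$, and so $|y_C|\le\xi$. By Lemma 3.7(ii), the residual in the new block of $C$ would exceed $\xi\ge\delta$, a contradiction. Hence the formula is satisfiable. $\square$

### 3.5. Complexity

Lemmas 2.3, 3.1, 3.2, 3.6 and 3.8 together give our main result.

**Theorem 3.9.** *Let Assumption 1 hold, and let $\Lambda$ and $\Gamma$ be given by (1.3).*

*(i) If $\gamma\Lambda\le1$, then SCLCP$(B,\gamma)$ is solvable in polynomial time.*

*(ii) If $\gamma\Lambda>1$, then it is PPAD-hard. If also $\gamma\Gamma<1$, then every instance has a solution and the problem is PPAD-complete.*

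*(iii) If $\gamma\Gamma>1$ or $\gamma=1<\Lambda$, then it is NP-hard.*

*The hardness statements hold for suitable fixed $\epsilon$ and $\rho$, on instances satisfying the IPC. In particular, the $B$-monotone problem SCLCP$(B,1)$ is polynomial if $B$ is associative, and NP-hard if it is not.*

When $1<\Gamma<\Lambda$, the single value $\gamma=1/\Gamma$ is shown only to be PPAD-hard. We do not determine whether it is NP-hard.

We now return to the class (1.2). Following [12], $M$ has the *Jordan $P$-property* if $u\circ Mu\in-\mathcal K$ implies $u=0$.

**Corollary 3.10.** *Fix $\kappa>0$ and an algebra $V$ whose cone is not polyhedral. Consider instances on the spaces $V^N$ that satisfy (1.2) and the IPC. For a suitable fixed $\epsilon>0$, the following hold.*

*(i) It is NP-hard to distinguish solvable instances from instances without an $\epsilon$-solution.*

*(ii) Finding an $\epsilon$-solution is PPAD-hard even for solvable instances in which $M$ also has the Jordan $P$-property.*

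*Both statements also hold over a single cone of real positive semidefinite matrices, whose order is part of the input.*

*Proof.* The maps $L(y)$ do not all commute, since otherwise $V$ would be isomorphic to $\mathbb R^r$. Hence there is a rational idempotent $f$ such that $L(f)$ fails to commute with some $L(y)$. Take a rational $t\in(0,4\kappa]$ and put

$$c=e+tf,\qquad B(u,v)=\langle c,u\circ v\rangle=\langle L(c)u,v\rangle .$$

This is a rational inner product. It is not associative, because $L(y)$ is not $B$-self-adjoint. Thus $\Lambda>1$.

Let $M$ be $B$-monotone and put $z=u\circ Mu$. With $c$ repeated in every block, we have

$$0\le\langle c,z_+\rangle-\langle c,z_-\rangle\le(1+4\kappa)Tr(z_+)-Tr(z_-),$$

which is (1.2). So (i) follows from Lemma 3.8 with $\gamma=1$.

For (ii), take a rational $\gamma\in(1/\Lambda,1)$. If $M\in\mathcal M_\gamma$ and $u\ne0$, then

$$4\langle c,u\circ Mu\rangle\ge(1-\gamma^2)\|u+Mu\|^2>0.$$

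So $M$ has the Jordan $P$-property, and Lemma 3.6 applies.

For the last assertion, let $V$ be the algebra of real symmetric $2\times2$ matrices. Regard $V^N$ as the block diagonal matrices of order $2N$, let $\Pi$ be the orthogonal projection onto them, and put $\tilde M=M\Pi+(I-\Pi)$. Since $c$ is block diagonal, $\Pi$ commutes with $L(c)$. With $U'=U-\Pi U$, we get

$$\langle c,U\circ\tilde MU\rangle=B(\Pi U,M\Pi U)+\langle c,(U')^2\rangle .$$

As above, $\tilde M$ satisfies (1.2), and in case (ii) it has the Jordan $P$-property. Solutions and interior feasible pairs for $(M,q)$ remain so for $(\tilde M,q)$.

Conversely, let $(X,S)$ be an $\epsilon$-solution for $(\tilde M,q)$ with $\epsilon\le1$. Then $\Pi X$ and $\Pi S$ are positive semidefinite, $\|\Pi S-M\Pi X-q\|_F\le\epsilon$, and $\|S'-X'\|_F\le\epsilon$. Hence

$$\langle\Pi X,\Pi S\rangle=\langle X,S\rangle-\langle X',S'\rangle\le\epsilon+\epsilon^2/4 .$$

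So $(\Pi X,\Pi S)$ is a $2\epsilon$-solution for $(M,q)$, and both reductions carry over. $\square$

Thus, unless P = NP, the Cartesian condition in the polynomial bounds of [17] cannot be replaced by (1.2), however small $\kappa>0$ may be. We end by computing the threshold in the smallest nonpolyhedral case.

**Example 3.11.** Let $V$ be the algebra of real symmetric $2\times2$ matrices, whose cone is the three-dimensional second-order cone. Let $B(u,v)=\langle c,u\circ v\rangle$ with $c=\operatorname{diag}(1+t,1-t)$ and rational $t\in(0,1)$. Since $|z|^2=z^2$, we have $\Gamma=1$.

If $p$ is definite, then $D(p)=\pm I$. Otherwise, $D(p)$ acts on $V_{11},V_{12},V_{22}$ as $1,\theta,-1$, where $\theta$ can be any number in $(-1,1)$. By (2.4) and convexity in $\theta$, $\Lambda$ is the maximum of $\|2\Pi_f-I\|$ over the primitive idempotents $f$, where $\Pi_f=f\langle f,\cdot\rangle$.

Write $\langle c,f\rangle=1+\alpha$, so that $\alpha$ ranges over $[-t,t]$. Then

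$$\|\Pi_f\|^2=\langle f,L(c)f\rangle\langle f,L(c)^{-1}f\rangle=(1+\alpha)\,\frac{2-2\alpha+\alpha^2-t^2}{2(1-t^2)}=1+\frac{(1-\alpha)(t^2-\alpha^2)}{2(1-t^2)}.$$

If a rank-one projection $\Pi$ has $\|\Pi\|^2=1+\omega$, then in a suitable orthonormal basis $2\Pi-I=\begin{pmatrix}1&2\sqrt\omega\\0&-1\end{pmatrix}\oplus(-I)$. Therefore,

$$\Lambda=\sqrt{1+\omega}+\sqrt\omega,\qquad \omega=\max_{|\alpha|\le t}\frac{(1-\alpha)(t^2-\alpha^2)}{2(1-t^2)},$$

and $\Lambda=1+t/\sqrt2+O(t^2)$. For rational $\gamma$, the problem SCLCP$(B,\gamma)$ is polynomial if $\gamma\le1/\Lambda$, PPAD-complete if $1/\Lambda<\gamma<1$, and NP-hard if $\gamma=1$.
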